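\documentclass[runningheads,a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\def\bc{\mathbf{c}}
\newcommand{\op}[1]{\vert\vert\vert #1\vert\vert\vert}

\begin{document}

\title{Excess Risk Bounds in Simple Kriging:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\thispagestyle{plain}\pagestyle{plain}

\begin{abstract}
Spatial prediction rules often have to be learned from one realization of a random field. Siviero, Chautru and Cl\'emen\c{c}on stated that, when an isotropic Gaussian field is observed on a grid of $n$ points in the unit square, the plug-in \textit{simple Kriging} rule has excess risk of order $\sqrt{\log n/n}$. As printed, this theorem is false: under its assumptions, no learning rule is even consistent. We give a short, self-contained proof of a corrected version. Both original inequalities hold, for all values of the parameters, once the spectral assumption is taken at the mesh of the grid and the Kriging weights are clipped. Neither change suffices alone. The inequalities follow from a bound with explicit constants, quadratic in the covariance error, which also covers the unclipped rule when that error is small. The proof consists of one Chernoff bound and one linear identity.
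\end{abstract}

\section{Introduction}\label{sec:intro}

Most generalization guarantees rest on the fact that each new observation brings new information. For spatial data, this depends on how the sites are chosen. Enlarging the domain adds nearly independent values, whereas refining a grid in a fixed domain (the \textit{in-fill} setting) adds values that are almost determined by their neighbours. The distinction matters in Kriging, because the optimal weights depend on a covariance function that has to be estimated.

Siviero, Chautru and Cl\'emen\c{c}on \cite{SCC} cast simple Kriging as a learning problem in the in-fill setting. Their main result, \cite[Theorem 1]{SCC}, bounds the error on the weights and the excess risk of a plug-in rule. Its proof, the only one we know of, splits the empirical covariance into a variogram and a variance. It then combines eigenvalue bounds for graph Laplacians and matrix products, two tail inequalities for Gamma variables, and a perturbation bound for inverse matrices. Our purpose is to replace this argument by a simpler one. \textit{We do not prove the statement exactly as printed, because it is false} (Theorem~\ref{thm:lower}). We prove its two inequalities after two corrections (Corollary~\ref{cor}), and we show that neither correction can be dropped. They come from an explicit bound (Theorem~\ref{thm:main}) whose proof needs none of the tools just listed. All references to \cite{SCC} are to the arXiv text; we have not compared it with the journal version.

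The ideas involved are classical. That covariances cannot in general be estimated under in-fill sampling is well known, see \cite{Lahiri}, \cite[Chapter 4]{Stein}, \cite{Zhang} and, for compactly supported models, \cite{BFFP}. Our counterexample is an elementary instance of this phenomenon, analyzed by Le Cam's two-point method \cite[Chapter 2]{Tsybakov}. The Chernoff bound for Gaussian quadratic forms is found in \cite{HW,LM}, and is a standard tool for stationary sequences with bounded spectral density \cite{BM,Lamperski}. Passing from covariances to prediction weights is routine for Yule--Walker equations, see \textit{e.g.} \cite{RSP}. Counting pairs of sites by their difference vector is usual for lattice data \cite{Guyon,FJ}, as is truncating estimators in regression \cite{GKKW}. What we add is the correction of the statement and a short arrangement of these arguments.

Section~\ref{sec:background} recalls the framework and the claim of \cite{SCC}. Our results are stated in Section~\ref{sec:main} and illustrated in Section~\ref{sec:ex}, and Section~\ref{sec:concl} concludes. Complete proofs are given in the Appendix.

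\section{Theoretical Background}\label{sec:background}

We write $\|\cdot\|$ for the Euclidean norm and $\op{\cdot}$ for the operator norm. For symmetric matrices, $A\succeq A'$ means that $A-A'$ is positive semi-definite.

\subsection{Simple Kriging}

Let $X$ be a real random field on $S=[0,1]^2$, and let $s_1,\ldots,s_d$ be distinct sites in $S$. Let $\Sigma$ be the covariance matrix of $\mathbf{X}=(X_{s_1},\ldots,X_{s_d})$, and set $\bc(s)=(Cov(X_s,X_{s_i}))_{i\le d}$. The hypotheses of \cite{SCC} are the following, with their original numbers.

\begin{assumption}\label{h1}
The mean of $X$ is zero.
\end{assumption}
\begin{assumption}\label{h2}
For some function $c$, $Cov(X_s,X_t)=c(\|s-t\|)$ on $S^2$.
\end{assumption}
\begin{assumption}\label{h3}
For a known integer $j_1\ge1$, $c$ vanishes on $[r,\infty)$, where $r=\sqrt2-2^{-j_1}$.
\end{assumption}
\begin{assumption}\label{h4}
$X$ is Gaussian, and its covariance matrices at distinct sites are positive definite.
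\end{assumption}
\begin{assumption}\label{h5}
The spectral density $\Phi(u)=(2\pi)^{-2}\int_{\mathbb{R}^2}e^{-\mathrm{i}s^\top u}c(\|s\|)\,ds$ satisfies $0<m\le\sum_{k\in\mathbb{Z}^2}\Phi(u+2\pi k)\le M$ for all $u$.
\end{assumption}
\begin{assumption}\label{h6}
On $[0,r]$, $c$ is of class $\mathcal{C}^1$, with $|c'|\le D$ and $|c|\le B$.
\end{assumption}
\begin{assumption}\label{h7}
The eigenvalues of $\Sigma$ lie in $[\underline m,\overline M]$, where $\underline m>0$.
\end{assumption}

In particular, $c$ is $D$-Lipschitz on $[0,\infty)$ and $\underline m\le c(0)\le B$. Put $\Lambda^*(s)=\Sigma^{-1}\bc(s)$. For any weights $\Lambda:S\to\mathbb{R}^d$, completing the square gives
\begin{gather}
\mathbb{E}\big[(\Lambda(s)^\top\mathbf{X}-X_s)^2\big]=c(0)-\bc(s)^\top\Sigma^{-1}\bc(s)+\mathcal{E}(s,\Lambda),\nonumber\\
\text{where}\quad\mathcal{E}(s,\Lambda)=(\Lambda(s)-\Lambda^*(s))^\top\,\Sigma\,(\Lambda(s)-\Lambda^*(s)).\label{eq:excess}
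\end{gather}
Thus $\Lambda^*$ is optimal, and the excess of integrated risk, written $L_S(f_\Lambda)-L_S^*$ in \cite{SCC}, equals $\mathcal{E}(\Lambda)=\int_S\mathcal{E}(s,\Lambda)\,ds$. Since the optimal risk is nonnegative,
\begin{equation}\label{eq:R}
\underline m\,\|\Lambda^*(s)\|^2\le\bc(s)^\top\Sigma^{-1}\bc(s)\le c(0),\qquad\text{hence}\qquad\|\Lambda^*(s)\|\le R:=\sqrt{B/\underline m}.
\end{equation}
Note that $R\ge1$.

\subsection{The Plug-in Rule}

Let $N=2^J$ with $J\ge1$, and $n=(N+1)^2$. The training data $Z=(Z_1,\ldots,Z_n)$ are the values of an independent copy of $X$ at the points $\sigma_1,\ldots,\sigma_n$ of the grid $\{0,1/N,\ldots,1\}^2$. Their covariance matrix is denoted by $\Sigma_n$. Let $\mathcal{H}_n$ be the set of distances between gridpoints. For $h\in\mathcal{H}_n$ with $h<r$, define
\[
\widehat c(h)=\frac1{|P_h|}\sum_{(i,j)\in P_h}Z_iZ_j,\qquad P_h=\{(i,j):\|\sigma_i-\sigma_j\|=h\}.
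\]
Set $\widehat c(h)=0$ for $h\ge r$. For the remaining $h$, set $\widehat c(h)=\widehat c(l_h)$, where $l_h$ is a point of $\mathcal{H}_n$ nearest to $h$. Substituting $\widehat c$ for $c$ in $\Sigma$ and $\bc(s)$ yields $\widehat\Sigma$ and $\widehat\bc(s)$, and the plug-in weights are
\[
\widehat\Lambda(s)=\widehat\Sigma^{-1}\widehat\bc(s).
\]
When $\widehat\Sigma$ is not positive definite, \cite{SCC} allows an arbitrary positive definite regularization, such as Tikhonov's, to be inverted instead.

\medskip
\noindent{\bf The original claim.} Put $\rho_n=\sqrt{\log(4n/\delta)/n}+D/(\sqrt n-1)$. With its constants merged, \cite[Theorem 1]{SCC} reads as follows. Under Assumptions \ref{h1}--\ref{h7}, there are $C,C'>0$, depending only on $j_1,m,M,\underline m,\overline M,B$, such that for $\delta\in(0,1)$ and $n\ge C'\log(4n/\delta)$, each of the inequalities
\begin{equation}\label{eq:claim}
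\sup_{s\in S}\|\Lambda(s)-\Lambda^*(s)\|\le C\,d^{3/2}\rho_n,\qquad\mathcal{E}(\Lambda)\le C\,d^2\rho_n
\end{equation}
holds for $\Lambda=\widehat\Lambda$ with probability at least $1-\delta$.

\section{Main Results}\label{sec:main}

We first explain why the claim has to be amended. We then bound the error on the covariance and deduce the risk bounds.

\subsection{An Obstruction to In-fill Learning}

A \textit{learning rule} is any family of weights $\Lambda(s)$ depending measurably on $(Z,s)$.

\begin{theorem}\label{thm:lower}
Let $d=1$, $s_1=(1/2,1/2)$ and $j_1\ge1$. There exist $\kappa>0$ and two fields satisfying Assumptions \ref{h1}--\ref{h7} with the following property. For every $n$ and every learning rule $\Lambda$, under at least one of the two fields,
\[
\mathbb{P}\Big(\sup_{s\in S}|\Lambda(s)-\Lambda^*(s)|\ge\kappa\ \text{ and }\ \mathcal{E}(\Lambda)\ge\kappa^2\Big)\ge\frac18 .
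\]
\end{theorem}

The two fields do not depend on $n$, so $\rho_n\to0$ for both when $\delta=1/10$. Both inequalities in \eqref{eq:claim} therefore fail, whatever the constants and the estimator.

The cause is a mismatch of scales. The spectral density of the field sampled with step $1/N$ is the trigonometric polynomial
\[
\Phi_N(u)=(2\pi)^{-2}\sum_{z\in\mathbb{Z}^2}c(\|z\|/N)\,e^{-\mathrm{i}z^\top u}.
\]
By Poisson's summation formula, Assumption~\ref{h5} concerns $\Phi_1$. Its role in \cite[Lemma 5]{SCC} is to bound the spectrum of $\Sigma_n$, which is governed by $\Phi_N$. The hypothesis that serves this purpose is the following.

\medskip
\noindent{\bf Assumption 5$'$.} \textit{At the mesh $1/N$ of the training grid, $\Phi_N(u)\le M$ for all $u$.}
\medskip

Indeed, Assumption 5$'$ gives $\op{\Sigma_n}\le4\pi^2M$, because for $a\in\mathbb{R}^n$,
\begin{equation}\label{eq:spec}
a^\top\Sigma_na=\int_{[0,2\pi]^2}\Big|\sum_ja_je^{\mathrm{i}N\sigma_j^\top u}\Big|^2\Phi_N(u)\,du\le4\pi^2M\|a\|^2 .
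\end{equation}
For a fixed field, no such bound can be uniform in $n$, as the next lemma shows.

\begin{lemma}\label{lem:mesh}
Under Assumptions \ref{h1}--\ref{h4} and \ref{h6}, $\ \op{\Sigma_n}\,D/N\ge c(0)^2/6$.
\end{lemma}

\subsection{Covariance Estimation}

From now on, $K$ is any upper bound for $\op{\Sigma_n}$. We also set
\[
p=(1-r)^2\,n\quad\text{if }j_1=1,\qquad p=(1-r/\sqrt2)\sqrt n\quad\text{if }j_1\ge2 .
\]
This is a lower bound for the number of pairs of sites available at each lag below $r$. Two cases are needed because $r>1$ when $j_1\ge2$, while only $4\sqrt n$ pairs are at distance $1$ (contrary to \cite[Lemma 3]{SCC}; see Section~\ref{sec:clip}).

\begin{proposition}\label{prop:cov}
Let Assumptions \ref{h1}--\ref{h4} and \ref{h6} hold, let $\delta\in(0,1)$, and put $t=\sqrt{8BK\log(4n/\delta)/p}$. If $t\le B$, then with probability at least $1-\delta$,
\[
\sup_{h\ge0}|\widehat c(h)-c(h)|\le t+D/N .
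\]
\end{proposition}

The proof treats $\widehat c(h)$ directly as a quadratic form. The inequality $2|z_iz_j|\le z_i^2+z_j^2$ controls its eigenvalues, whose signs play no role.

\subsection{Excess Risk Bounds}

Define the \textit{clipped} weights $\widetilde\Lambda(s)$ as the Euclidean projection of $\widehat\Lambda(s)$ onto the ball $\{\lambda:\|\lambda\|\le R\}$. By \eqref{eq:R}, this ball contains $\Lambda^*(s)$. Clipping requires the bounds $B$ and $\underline m$ to be known.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{h1}--\ref{h4}, \ref{h6} and \ref{h7} hold, let $\delta\in(0,1)$, and put
\[
\eta=\frac{2d}{\underline m}\left(\sqrt{\frac{8BK\log(4n/\delta)}{p}}+\frac{D}{\sqrt n-1}\right).
\]
With probability at least $1-\delta$, the following hold for all $s\in S$.
\begin{enumerate}
\item[(i)] If $\eta\le1$, then $\widehat\Sigma$ is positive definite, and
\[
\|\widehat\Lambda(s)-\Lambda^*(s)\|\le2R\,\eta,\qquad\mathcal{E}(s,\widehat\Lambda)\le4B\,\eta^2 .
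\]
\item[(ii)] Whatever the value of $\eta$,
\[
\|\widetilde\Lambda(s)-\Lambda^*(s)\|\le2R\min(\eta,1),\qquad\mathcal{E}(s,\widetilde\Lambda)\le4\overline MR^2\min(\eta,1)^2 .
\]
\end{enumerate}
\end{theorem}

Both bounds in (i) come from the linear system satisfied by $\widehat\Lambda(s)-\Lambda^*(s)$, so the precision matrix does not have to be estimated. The corrected form of \cite[Theorem 1]{SCC} follows.

\begin{corollary}\label{cor}
Let Assumptions \ref{h1}--\ref{h7} hold, with Assumption 5$'$ in place of Assumption~\ref{h5}, and take $K=4\pi^2M$. There is a constant $C$, depending only on $M,\underline m,\overline M,B$, such that both inequalities in \eqref{eq:claim} hold with probability at least $1-\delta$:
\begin{enumerate}
\item[(i)] for the original rule $\widehat\Lambda$, whenever $\eta\le1$;
\item[(ii)] for the clipped rule $\widetilde\Lambda$, for all $n$, $d$, $j_1$, $D$ and $\delta\in(0,1)$.
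\end{enumerate}
\end{corollary}

\begin{remark}{\sc (The corollary is not a rate)} By Lemma~\ref{lem:mesh}, Assumption 5$'$ forces $\rho_n\ge\underline m^2/(24\pi^2M)$. So $n$ cannot tend to infinity with the other parameters fixed, and with unspecified constants \eqref{eq:claim} only says that the error is bounded. The same is true under any hypothesis that bounds $\op{\Sigma_n}$, as the argument of \cite{SCC} requires. The quantitative information lies in Theorem~\ref{thm:main}.
\end{remark}

\section{Illustrative Examples}\label{sec:ex}

Let $c_0$ be the smooth covariance built in Appendix~\ref{app:lower}. It satisfies $0\le c_0\le c_0(0)=1$ and vanishes on $[1/4,\infty)$. Put $D_0=\sup|c_0'|$.

\subsection{A Regime Where the Announced Rate Holds}

Take $j_1=1$ and $c(h)=c_0(h/\theta)$ with $1/N\le\theta\le1$. Then $B=1$ and $D=D_0/\theta$. Bounding the row sums of $\Sigma_n$, we may take $K=(3\theta N/2)^2$. Up to a constant depending only on $D_0$, $\eta$ is then at most
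\[
\frac d{\underline m}\Big(\theta\sqrt{\log(4n/\delta)}+\frac1{\theta N}\Big).
\]
This is small when the correlation length is well above the mesh and well below the size of the domain. For fixed $d,\underline m,\delta$ and $\theta=(n\log(4n/\delta))^{-1/4}$, we have $\eta\to0$. Theorem~\ref{thm:main}(i) then bounds $\sup_s\mathcal{E}(s,\widehat\Lambda)$, for large $n$, by a constant times $(d/\underline m)^2\sqrt{\log(4n/\delta)/n}$.

\subsection{Correcting Assumption 5 Is Not Enough}\label{sec:clip}

Theorem~\ref{thm:lower} shows that clipping alone does not save the claim. We now show that Assumption 5$'$ alone does not either. Take $c(h)=c_0(Nh)$, so that the $Z_i$ are independent standard Gaussian variables. In the two examples below, Assumptions \ref{h1}--\ref{h7} and 5$'$ hold with $m=M=(2\pi)^{-2}$, $\underline m=\overline M=B=1$ and $D=ND_0$. When $n\ge C'\log(4n/\delta)$, the right-hand sides of \eqref{eq:claim} are thus at most some $T$ independent of $n$ and $\delta$.

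\medskip
\noindent{\bf The regularization cannot be arbitrary.} Let $d=2$, $s_1=(0,0)$ and $s_2=(1/(3N),0)$. Then $\Sigma$ is the identity matrix $I$, but the four entries of $\widehat\Sigma$ all equal $\widehat c(0)$. Regularize it as $\widehat\Sigma+\tau I$. For $s$ near $(2/(3N),0)$, subtracting the two equations that define $\widehat\Lambda(s)$ gives
\[
\tau\big(\widehat\Lambda_2(s)-\widehat\Lambda_1(s)\big)=\widehat c(0)-\widehat c(1/N).
\]
The right-hand side is almost surely nonzero. Hence both left-hand sides of \eqref{eq:claim} tend to infinity almost surely as $\tau\to0$.

\medskip
\noindent{\bf No choice of regularization restores the claim.} Let $j_1=2$, $d=1$, $s_1=(0,0)$ and $s=(1,0)$. Almost surely no regularization occurs, and $\widehat\Lambda(s)-\Lambda^*(s)=\widehat c(1)/\widehat c(0)$. Descent modulo $4$ shows that $4^J$ is not a sum of two positive squares. So $P_1$ consists of the $4(N+1)$ ordered pairs of boundary sites that face each other.

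Fix $b>\sqrt{3T}$ and let $\alpha=\mathbb{P}(b\le Z_1\le b+1)$. Consider the event that all $4N$ boundary values lie in $[b,b+1]$ and that the squares of the other values add up to at most $2n$. By independence and Markov's inequality, its probability is at least $\alpha^{4N}/2$. On this event, for large $N$, we have $\widehat c(1)\ge b^2$ and $\widehat c(0)\le3$, so the error at $s$ exceeds $T$. The first inequality in \eqref{eq:claim} thus fails for $\delta=\alpha^{4N}/4$. This value is admissible for large $n$, since $\log(4n/\delta)=O(\sqrt n)$.

\section{Conclusion}\label{sec:concl}

The finite-sample analysis of plug-in Kriging reduces to a tail bound for one quadratic form and to the stability of one linear system. Keeping the constants explicit shows that accuracy depends on the spectrum of the training covariance matrix as well as on the number of sites. Refining the grid is not enough to learn the Kriging weights of a fixed field. They can be learned when the domain also contains many correlation lengths.

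\begin{thebibliography}{99}
\bibitem{BM} Basu, S., Michailidis, G.: Regularized estimation in sparse high-dimensional time series models. Ann. Statist. 43, 1535--1567 (2015)
\bibitem{BFFP} Bevilacqua, M., Faouzi, T., Furrer, R., Porcu, E.: Estimation and prediction using generalized Wendland covariance functions under fixed domain asymptotics. Ann. Statist. 47, 828--856 (2019)
\bibitem{FJ} Fioravanti, A., Jentsch, C.: Nonparametric covariance estimation with bias correction for spatial lattice processes. arXiv:2610.11860 (2026)
\bibitem{Guyon} Guyon, X.: Parameter estimation for a stationary process on a $d$-dimensional lattice. Biometrika 69, 95--105 (1982)
\bibitem{GKKW} Gy\"orfi, L., Kohler, M., Krzy\.zak, A., Walk, H.: A Distribution-Free Theory of Nonparametric Regression. Springer (2002)
\bibitem{HW} Hanson, D.L., Wright, F.T.: A bound on tail probabilities for quadratic forms in independent random variables. Ann. Math. Statist. 42, 1079--1083 (1971)
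\bibitem{Lahiri} Lahiri, S.N.: On inconsistency of estimators based on spatial data under infill asymptotics. Sankhy\=a A 58, 403--417 (1996)
\bibitem{Lamperski} Lamperski, A.: Non-asymptotic pointwise and worst-case bounds for classical spectrum estimators. arXiv:2303.11908 (2023)
\bibitem{LM} Laurent, B., Massart, P.: Adaptive estimation of a quadratic functional by model selection. Ann. Statist. 28, 1302--1338 (2000)
\bibitem{RSP} Roueff, F., Sanchez-Perez, A.: Prediction of weakly locally stationary processes by auto-regression. arXiv:1602.01942 (2016)
\bibitem{SCC} Siviero, E., Chautru, E., Cl\'emen\c{c}on, S.: A statistical learning view of simple Kriging. arXiv:2202.07365 (2022). Journal version: TEST 33 (2024)
\bibitem{Stein} Stein, M.L.: Interpolation of Spatial Data: Some Theory for Kriging. Springer (1999)
\bibitem{Tsybakov} Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer (2009)
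\bibitem{Zhang} Zhang, H.: Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. J. Amer. Statist. Assoc. 99, 250--261 (2004)
\end{thebibliography}

\appendix

\bigskip
\noindent Appendix A recalls three textbook facts, and Appendix B contains the proofs. The upper bounds are proved in B.1--B.3, independently of the counterexample in B.4.

\section{Auxiliary Results}

For a standard Gaussian variable $g$ and $|y|\le1/4$,
\begin{equation}\label{eq:mgf}
\log\mathbb{E}\,e^{y(g^2-1)}=-y-\tfrac12\log(1-2y)=\sum_{k\ge2}\frac{(2y)^k}{2k}\le\frac{y^2}{1-2|y|}\le2y^2 .
\end{equation}
The other two facts are needed only for Theorem~\ref{thm:lower}. If $\mathbb{P}_i=\mathcal{N}(0,\Gamma_i)$, $i=0,1$, are nondegenerate Gaussian laws on $\mathbb{R}^n$, their Kullback--Leibler divergence is
\begin{equation}\label{eq:KL}
KL(\mathbb{P}_1,\mathbb{P}_0)=\tfrac12\,Tr\big(\Gamma_0^{-1}(\Gamma_1-\Gamma_0)\big)-\tfrac12\log\frac{\det\Gamma_1}{\det\Gamma_0}.
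\end{equation}
Pinsker's inequality \cite[Lemma 2.5]{Tsybakov} states that $|\mathbb{P}_1(E)-\mathbb{P}_0(E)|\le\sqrt{KL(\mathbb{P}_1,\mathbb{P}_0)/2}$ for every event $E$.

\section{Technical Proofs}

\subsection{Proof of Proposition~\ref{prop:cov}}

Fix $h\in\mathcal{H}_n$ with $h<r$. Let $w_i$ be the proportion of pairs in $P_h$ whose first index is $i$, so that $\sum_iw_i=1$. We first check that $w_i\le1/p$. Let $V$ be the set of differences $\sigma_j-\sigma_i$ of length $h$. Each $v\in V$ is realized by exactly $\prod_{k=1}^2(1+N(1-|v_k|))$ pairs, and the $k$-th factor is at least $\max\{1,\sqrt n(1-|v_k|)\}$. Both $|v_1|$ and $|v_2|$ are below $r$, and one of them is below $r/\sqrt2$, so the product is at least $p$. Hence $|P_h|\ge p|V|$, while a given $i$ is the first index of at most $|V|$ pairs.

Write $\widehat c(h)=q(Z)$. Since $P_h$ is symmetric and $2|z_iz_j|\le z_i^2+z_j^2$, the quadratic form $q$ satisfies $|q(z)|\le\sum_iw_iz_i^2$. Diagonalize $u\mapsto q(\Sigma_n^{1/2}u)$ in an orthonormal basis $(u_k)$, with eigenvalues $a_k=q(\Sigma_n^{1/2}u_k)$. As $\widehat c(h)$ has mean $c(h)$,
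\[
\widehat c(h)-c(h)=\sum_ka_k(g_k^2-1),\qquad|a_k|\le\sum_iw_i\,(\Sigma_n^{1/2}u_k)_i^2,
\]
where the $g_k=u_k^\top\Sigma_n^{-1/2}Z$ are independent standard Gaussian variables. The inequality gives $|a_k|\le K/p$ and, after summation over $k$, $\sum_k|a_k|\le\sum_iw_i(\Sigma_n)_{ii}=c(0)\le B$. Thus $\sum_ka_k^2\le BK/p$. For $\lambda=tp/(4BK)$ we have $|\lambda a_k|\le t/(4B)\le1/4$. By \eqref{eq:mgf} and Markov's inequality, applied to each tail,
\[
\mathbb{P}\big(|\widehat c(h)-c(h)|>t\big)\le2e^{-\lambda t+2\lambda^2BK/p}=2e^{-pt^2/(8BK)}=\frac{\delta}{2n}.
\]

Every element of $\mathcal{H}_n$ is the norm of a gridpoint, so $|\mathcal{H}_n|\le n$. Moreover $\widehat c=c=0$ on $[r,\infty)$. With probability at least $1-\delta$, we therefore have $|\widehat c-c|\le t$ on $\mathcal{H}_n\cup[r,\infty)$. Along a grid path from $(0,0)$ to $(1,1)$, the norm goes from $0$ to $\sqrt2$ by steps of at most $1/N$. Any other $h$ thus satisfies $|h-l_h|\le1/N$, and
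\[
|\widehat c(h)-c(h)|\le|\widehat c(l_h)-c(l_h)|+|c(l_h)-c(h)|\le t+D/N.\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:main}}

\noindent\textbf{Assertion \textit{(i)}.} Put $\varepsilon=t+D/N=\underline m\eta/(2d)$. Since $\eta\le1$, we have $t\le\underline m\le B$, and Proposition~\ref{prop:cov} applies. On its event, all entries of $\widehat\Sigma-\Sigma$ and of $\widehat\bc(s)-\bc(s)$ are at most $\varepsilon$ in absolute value. Hence $\op{\widehat\Sigma-\Sigma}\le d\varepsilon\le\underline m/2$, and so $\widehat\Sigma\succeq\Sigma/2$. The error $e=\widehat\Lambda(s)-\Lambda^*(s)$ solves
\[
\widehat\Sigma e=\big(\widehat\bc(s)-\bc(s)\big)-(\widehat\Sigma-\Sigma)\Lambda^*(s).
\]
By \eqref{eq:R}, $\|\widehat\Sigma e\|\le\sqrt d\,\varepsilon+d\varepsilon R\le2d\varepsilon R=\eta\sqrt{B\underline m}$. Writing $\mathcal{E}=\mathcal{E}(s,\widehat\Lambda)=e^\top\Sigma e\ge\underline m\|e\|^2$, we obtain
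\[
\mathcal{E}\le2\,e^\top\widehat\Sigma e\le2\,\|e\|\,\eta\sqrt{B\underline m}\le2\eta\sqrt{B\mathcal{E}}.
\]
Therefore $\mathcal{E}\le4B\eta^2$ and $\|e\|\le\sqrt{\mathcal{E}/\underline m}\le2R\eta$.

\medskip
\noindent\textbf{Assertion \textit{(ii)}.} Both $\widetilde\Lambda(s)$ and $\Lambda^*(s)$ lie in the ball of radius $R$, so their distance is at most $2R$. If $\eta\le1$, it is also at most $2R\eta$ by (i), because projection onto the ball does not increase distances. The risk bound follows from \eqref{eq:excess} and $\op{\Sigma}\le\overline M$.\hfill$\square$

\subsection{Proofs of Lemma~\ref{lem:mesh} and Corollary~\ref{cor}}

Since $c(r)=0$, we have $0<c(0)\le\sqrt2D$, so $a=c(0)/(2\sqrt2D)$ is at most $1/2$. The square $[0,a]^2$ contains at least $(aN)^2$ gridpoints $\sigma$, and each satisfies $c(\|\sigma\|)\ge c(0)-\sqrt2aD=c(0)/2$. The column of $\Sigma_n$ indexed by the origin thus has norm at least $aNc(0)/2\ge Nc(0)^2/(6D)$. This proves the lemma.

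For the corollary, $K=4\pi^2M$ is admissible by \eqref{eq:spec}. The lemma and $c(0)\ge\underline m$ give
\[
\min(\eta,1)^2\le\min(\eta,1)\le1\le\frac{6K}{\underline m^2}\,\frac DN\le\frac{6K}{\underline m^2}\,\rho_n .
\]
Insert this in Theorem~\ref{thm:main} and integrate over $S$. Since $B\le\overline MR^2$ and $d\ge1$, both assertions hold with $C=24\pi^2M\,\underline m^{-2}\max\{2R,\,4\overline MR^2\}$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\noindent\textbf{The two fields.} Let $\varphi\ge0$ be a smooth radial function on $\mathbb{R}^2$, supported in the disc of radius $1/8$, with $\int\varphi^2=1$. Define by convolution
\[
\psi_0=\varphi*\varphi,\qquad\psi_1=\psi_0+\psi_0*\psi_0 .
\]
These functions are smooth and radial, say $\psi_i(s)=c_i(\|s\|)$. They are supported in the discs of radii $1/4$ and $1/2<r$ respectively, and $c_1(0)\ge c_0(0)=1$. Their Fourier transforms are $F$ and $F+F^2$, where $F\ge0$ is the square of the real-valued transform of $\varphi$. Now $F>0$ near the origin, and a nontrivial combination of exponentials with distinct frequencies cannot vanish on an open set. So both $\psi_i$ are strictly positive definite on $\mathbb{R}^2$.

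Consider the centered Gaussian fields with these covariances. By Poisson's formula, the sum in Assumption~\ref{h5} is the constant $c_i(0)/(2\pi)^2$, since $\psi_i$ vanishes on $\mathbb{Z}^2\setminus\{0\}$. The other assumptions are immediate.

The optimal weights are $\Lambda_i^*(s)=\psi_i(s-s_1)/\psi_i(0)$. If they agreed on $S$, then $\psi_0$ and $\psi_1$ would be proportional, because $S-s_1$ contains both supports. Then $F^2$ would be a multiple of $F$, and $F$ would take at most two values. This is impossible, as $F$ is continuous, positive at $0$, and tends to $0$ at infinity. Hence $\kappa=\frac12\|\Lambda_0^*-\Lambda_1^*\|_{L^2(S)}$ is positive.

\medskip
\noindent\textbf{The data do not separate them.} Let $\mathbb{P}_i=\mathcal{N}(0,\Gamma_i)$ be the two laws of $Z$, and put $k_y=(\psi_0(\sigma_j-y))_{j\le n}$ for $y\in\mathbb{R}^2$. Then $\Gamma_1-\Gamma_0=\int k_yk_y^\top dy\succeq0$, so $\det\Gamma_1\ge\det\Gamma_0$. As in \eqref{eq:R}, $k_y^\top\Gamma_0^{-1}k_y\le c_0(0)=1$, because the error of predicting the first field at $y$ from the grid has nonnegative variance. Also, $k_y=0$ outside $[-1/4,5/4]^2$. By \eqref{eq:KL}, for every $n$,
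\[
KL(\mathbb{P}_1,\mathbb{P}_0)\le\frac12\int k_y^\top\Gamma_0^{-1}k_y\,dy\le\frac98 .
\]
By the triangle inequality, the events $E_i=\{\|\Lambda-\Lambda_i^*\|_{L^2(S)}\ge\kappa\}$, $i=0,1$, cover the sample space. Pinsker's inequality then gives
\[
\mathbb{P}_0(E_0)+\mathbb{P}_1(E_1)\ge\mathbb{P}_0(E_0)+\mathbb{P}_0(E_1)-\frac34\ge\frac14 .
\]
So $\mathbb{P}_i(E_i)\ge1/8$ for some $i$. On $E_i$, we have $\sup_S|\Lambda-\Lambda_i^*|\ge\kappa$ because $S$ has area $1$, and $\mathcal{E}(\Lambda)=c_i(0)\|\Lambda-\Lambda_i^*\|_{L^2(S)}^2\ge\kappa^2$.\hfill$\square$

\end{document}
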